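# A Short Proof of Full Abstraction for Code-Block Denotations on Relaxed Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dodds, Batty and Gotsman characterised the valid peephole optimisations of a loop-free language with release-acquire accesses, LL-SC and fences: one block may replace another exactly when their denotations are related by refinement. We give a short, self-contained proof of both directions. Adequacy follows from one argument about paths, and full abstraction from a test context consisting of straight-line code. Like the original construction, ours needs fresh observable variables, and reduced contexts that obey the language's rules for LL-SC and fences. We also treat the extension to non-atomic accesses. There we reprove adequacy, show that full abstraction fails for the relation as originally defined, and prove it for a corrected relation.

## 1 Introduction

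*Context and objectives.* A compiler that rewrites a block of code needs the rewrite to be correct in every surrounding program. On an axiomatic memory model this is hard to establish, since the axioms constrain whole executions. Dodds, Batty and Gotsman [3] solved the problem for a fragment of C11. They assign to each block a set of *histories*, and their main theorem says that comparing histories is both sound (*adequate*) and complete (*fully abstract*) for validating transformations. Our objective is a simpler proof of that theorem.

The original adequacy proof introduces a separate semantics for contexts, and proves decomposition and composition lemmas by cases on the axioms. The original full abstraction proof builds a context that polices the execution. It has a watchdog variable for each required happens-before edge and each forbidden one, nested conditionals to test them, and an error variable.

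*Approach.* Two observations remove most of this machinery.

First, apart from acyclicity, each axiom concerns one variable and survives the removal of happens-before edges. To validate an execution, it is therefore enough to bound its happens-before, variable by variable, by that of an execution already known to be valid.

Second, happens-before is itself observable. A test context need not detect a forbidden edge or a wrong value. It can simply record what happens, and observational refinement will make the comparison.

*Contributions.* We prove the main theorem, Theorems 1 and 2 of [3], in §5 and §6. These proofs use only the definitions and two immediate lemmas from §4.3. The remaining results concern non-atomics (§7). We reprove their adequacy theorem, Theorem 5 of [3]. We show that the converse, Theorem 6 of [3], is false as stated, and we give a corrected relation that is both adequate and fully abstract. The finite denotation and verification tool of [3] are outside our scope.

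## 2 Observation and Transformation

The definitions in §2–§4.2 are those of [3]. A program $P$ has a set $[\![P]\!]$ of valid executions, and $X \preccurlyeq_{\mathsf{ex}} Y$ means that $Y$ reproduces the observations of $X$ (§3.3). Let $C(B)$ be the program obtained by putting block $B$ in the hole of context $C$. Observational refinement is defined by

$$\begin{aligned}
P_1 \preccurlyeq_{\mathsf{pr}} P_2 &\iff \forall X\in[\![P_1]\!].\ \exists Y\in[\![P_2]\!].\ X\preccurlyeq_{\mathsf{ex}}Y,\\
B_1 \preccurlyeq_{\mathsf{bl}} B_2 &\iff \forall C.\ C(B_1)\preccurlyeq_{\mathsf{pr}}C(B_2).
\end{aligned}$$

The second relation says that a compiler may replace $B_2$ by $B_1$.

## 3 Target Language and Core Memory Model

### 3.1 Syntax and Thread-Local Semantics

$$\begin{aligned}
C ::={}& l:=E \mid \mathtt{store}(x,l)\mid l:=\mathtt{load}(x)\mid l:=\mathtt{LL}(x)\mid l':=\mathtt{SC}(x,l)\mid \mathtt{fence}\\
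&\mid C\parallel C\mid C;C\mid \mathtt{if}\,(l)\,\{C\}\,\mathtt{else}\,\{C\}\mid\{-\}
\end{aligned}$$

Here $x$ is a global variable and $l$ belongs to a finite set $\mathsf{LVar}$ of local variables. Expressions $E$ include local variables and equality tests between them. Values form a finite set containing $0$ and $1$. Each value is available as a read-only local variable, all other variables start at $0$, and $l_0$ denotes a writable local variable.

A *context* has one hole $\{-\}$. A *block* has neither a hole nor parallel composition. Each store-conditional (SC) is paired with an earlier load-link (LL) on the same variable, with no SC between them. A pair may not span a parallel composition or the block boundary.

A *run* of a program is a finite set of *actions* with a strict order $\mathsf{sb}$ (sequenced-before). An action has an arbitrary unique identifier, a kind, a variable and a value. Runs are obtained by executing the program without constraining what memory returns:

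- A load or LL generates a *read* of any value, and a store generates a *write*.
- An SC either generates a write and returns $1$, or generates a *failed SC* action and returns $0$. A relation $\mathsf{at}$ links each successful SC to its LL.
- Sequential composition orders actions in $\mathsf{sb}$. Parallel composition runs its branches, unordered, on copies of the local state, and then restores that state. Assignments and conditionals are standard.

In [3] a fence is an adjacent, successful LL-SC pair with value $0$ on a reserved variable *fen*. Nothing reads from its first half and its second half reads nothing, so the halves have the same happens-before relations to all other actions. We therefore write a fence as one action that both reads and writes *fen*. It plays both $ll$ and $sc$ in the axiom ATOM below.

### 3.2 Executions and Validity Axioms

An *execution* adds two relations to a run. Reads-from, $\mathsf{rf}$, gives each read at most one *source*, which is a write with the same variable and value. Modification order, $\mathsf{mo}$, is a strict total order on the writes to each variable. Happens-before is $\mathsf{hb}=(\mathsf{sb}\cup\mathsf{rf})^+$. The execution is *valid* if $\mathsf{hb}$ is irreflexive and the following hold.

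- HBVSMO: there are no $w_1\xrightarrow{\mathsf{hb}}w_2\xrightarrow{\mathsf{mo}}w_1$.
- COHERENCE: there are no $w_1\xrightarrow{\mathsf{mo}}w_2\xrightarrow{\mathsf{hb}}r$ with $w_1\xrightarrow{\mathsf{rf}}r$.
- RFVAL: a read without a source has value $0$, and no write to its variable happens before it.
- ATOM: there are no $w_1\xrightarrow{\mathsf{mo}}w_2\xrightarrow{\mathsf{mo}}sc$ with $w_1\xrightarrow{\mathsf{rf}}ll\xrightarrow{\mathsf{at}}sc$.

### 3.3 Relaxed Observations

Contexts have an unlimited supply $\mathsf{OVar}$ of *observable* global variables, which blocks may not access. We write $X\preccurlyeq_{\mathsf{ex}}Y$ when $X$ and $Y$ have the same actions on $\mathsf{OVar}$, and every $\mathsf{hb}(Y)$ edge between these actions is in $\mathsf{hb}(X)$.

## 4 Denotations of Code-Blocks

### 4.1 Block-Local Executions

To compare $B_1$ with $B_2$, fix any set $V$ of non-observable variables that includes those accessed by either block. Special actions $\mathsf{call}(\sigma)$ and $\mathsf{ret}(\sigma')$ mark entry to and exit from the block, and record the local state there. For a set of actions $\mathcal A$, put

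$$\mathcal A_c=\mathcal A\cup\{\mathsf{call}\},\qquad \mathcal A_r=\mathcal A\cup\{\mathsf{ret}\}.$$

A *reduced context* $(\mathcal A,R,S)$ consists of:

- a finite set $\mathcal A$ of actions on $V$;
- a relation $R\subseteq(\mathcal A_r\times\mathcal A_c)\setminus\{(\mathsf{ret},\mathsf{call})\}$, standing for the context's happens-before;
- a partial matching $S$ of LLs to successful SCs in $\mathcal A$, standing for the context's $\mathsf{at}$.

Reduced contexts obey the rules of the language: each pair in $S$ is on one variable and is ordered by $R$, and *fen* is accessed only by whole fences. These conditions and the common choice of $V$ are implicit in [3], whose proofs also rely on them.

An execution in $[\![B,\mathcal A,R,S]\!]$ consists of $\mathcal A$ and an $\mathsf{sb}$-chain formed by $\mathsf{call}(\sigma)$, a run of $B$ from $\sigma$ to $\sigma'$, and $\mathsf{ret}(\sigma')$, for some $\sigma,\sigma'$. It carries $\mathsf{rf}$ and $\mathsf{mo}$, and must be valid when $S$ is added to $\mathsf{at}$ and $\mathsf{hb}=(\mathsf{sb}\cup\mathsf{rf}\cup R)^+$.

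### 4.2 Comparing Denotations

The *history* $\mathsf{hist}(X)$ of such an execution consists of its *interface* and its *guarantee*:

$$I(X)=\mathcal A\cup\{\mathsf{call}(\sigma),\mathsf{ret}(\sigma')\},\qquad G(X)=\mathsf{hb}(X)\cap(\mathcal A_c\times\mathcal A_r).$$

The pair $(\mathsf{call},\mathsf{ret})$ is always in $G(X)$, so omitting it, as [3] does, changes nothing. Write $\mathsf{hist}(X_1)\sqsubseteq_{\mathsf h}\mathsf{hist}(X_2)$ when $I(X_1)=I(X_2)$ and $G(X_2)\subseteq G(X_1)$. Then $B_1\sqsubseteq_{\mathsf q}B_2$ means

$$\forall \mathcal A,R,S.\ \forall X_1\in[\![B_1,\mathcal A,R,S]\!].\ \exists X_2\in[\![B_2,\mathcal A,R,S]\!].\ \mathsf{hist}(X_1)\sqsubseteq_{\mathsf h}\mathsf{hist}(X_2).$$

**Theorem 1 (Adequacy).** $B_1\sqsubseteq_{\mathsf q}B_2\implies B_1\preccurlyeq_{\mathsf{bl}}B_2$.

**Theorem 2 (Full abstraction).** $B_1\preccurlyeq_{\mathsf{bl}}B_2\implies B_1\sqsubseteq_{\mathsf q}B_2$.

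### 4.3 Monotonicity and Restriction

**Lemma 3 (Monotonicity).** *Suppose $X$ and $Y$ have the same reads and writes of $x$, with the same $\mathsf{rf}$, $\mathsf{mo}$ and $\mathsf{at}$, and that $\mathsf{hb}(Y)\subseteq\mathsf{hb}(X)$ on these actions. If $X$ satisfies the four axioms at $x$, then so does $Y$.*

*Proof.* A violation is a pattern of accesses to one variable in which $\mathsf{hb}$ occurs only positively. A violation in $Y$ is thus a violation in $X$. ∎

An action that neither reads nor writes can be inserted at any point of a thread without affecting validity or $\mathsf{hb}$ between other actions. We insert $\mathsf{call}$ and $\mathsf{ret}$ in this way around the block in every execution $Z$ of $C(B)$ that reaches the hole.

Let $\mathcal A$ be the context's actions on $V$ in $Z$, let $S$ be their LL-SC pairs, and let $(\mathcal A,R,S)$ be a reduced context. The *restriction* $Z{\restriction}R$ keeps $\mathcal A$ and the chain from $\mathsf{call}$ to $\mathsf{ret}$. It inherits $\mathsf{rf}$, $\mathsf{mo}$ and $\mathsf{at}$, keeps $\mathsf{sb}$ only on the chain, and recomputes $\mathsf{hb}$ using $R$.

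**Lemma 4 (Restriction).** *If $Z$ is valid and $R\subseteq\mathsf{hb}(Z)$, then $\mathsf{hb}(Z{\restriction}R)\subseteq\mathsf{hb}(Z)$ and $Z{\restriction}R\in[\![B,\mathcal A,R,S]\!]$.*

*Proof.* All edges generating $\mathsf{hb}(Z{\restriction}R)$ lie in the strict order $\mathsf{hb}(Z)$. Apply Lemma 3. ∎

## 5 Adequacy

*Proof of Theorem 1.* Let $Z\in[\![C(B_1)]\!]$. If $Z$ does not reach the hole, it is also an execution of $C(B_2)$. Otherwise, let $K$ consist of the context's actions, $\mathsf{call}$ and $\mathsf{ret}$. Take $\mathcal A$ and $S$ as above, and put

$$R=\mathsf{hb}(Z)\cap(\mathcal A_r\times\mathcal A_c),\qquad X_1=Z{\restriction}R.$$

Lemma 4 and the hypothesis give $X_2\in[\![B_2,\mathcal A,R,S]\!]$ with the same interface as $X_1$, and with $G(X_2)\subseteq G(X_1)\subseteq\mathsf{hb}(Z)$.

Form $Y$ from $Z$ by replacing the block's actions with those of $X_2$, and taking $\mathsf{rf}$, $\mathsf{mo}$ and $\mathsf{at}$ on $V$ from $X_2$. The local states at entry and exit are unchanged, so the underlying run is a run of $C(B_2)$.

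Two kinds of edge generate $\mathsf{hb}(Y)$:

- *Inner* edges are the $\mathsf{sb}$ and $\mathsf{rf}$ edges of $X_2$. They lie in $\mathsf{hb}(X_2)$, and never leave $\mathsf{ret}$ or enter $\mathsf{call}$.
- *Outer* edges are the $\mathsf{rf}$ edges outside $V$ and the immediate $\mathsf{sb}$ edges within $K$ other than $(\mathsf{call},\mathsf{ret})$. They lie in $\mathsf{hb}(Z)$, and never leave $\mathsf{call}$ or enter $\mathsf{ret}$.

The actions common to $K$ and $X_2$ are exactly the interface. Hence:

- **(a)** An inner path with both ends in $K$ goes from $\mathcal A_c$ to $\mathcal A_r$. Its ends are therefore related by $G(X_2)\subseteq\mathsf{hb}(Z)$.
- **(b)** An outer path with both ends in $X_2$ goes from $\mathcal A_r$ to $\mathcal A_c$. Its ends are therefore related by $R\subseteq\mathsf{hb}(X_2)$.

Cut any path into maximal inner and outer pieces. The cut points lie in the interface, so (a) and (b) respectively give

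$$\mathsf{hb}(Y)\subseteq\mathsf{hb}(Z)\ \text{ on }K,\qquad \mathsf{hb}(Y)\subseteq\mathsf{hb}(X_2)\ \text{ on }X_2. \tag{1}$$

Every action lies in $K$ or $X_2$, so $\mathsf{hb}(Y)$ is irreflexive. All accesses to $V$ lie in $X_2$ and all other accesses lie in $K$, so $Y$ is valid by Lemma 3. Observable actions lie in $K$, so $Z\preccurlyeq_{\mathsf{ex}}Y$. ∎

## 6 Full Abstraction

*Proof of Theorem 2.* Let $X_1\in[\![B_1,\mathcal A,R,S]\!]$ have entry state $\sigma$.

*The test context.* Take fresh observable variables $s_u$ ("started") for $u\in\mathcal A_c$, and $d_v$ ("done") and $o_{v,l}$ ("output") for $v\in\mathcal A_r$ and $l\in\mathsf{LVar}$. With indexed brackets denoting sequential composition, define

$$\begin{aligned}
\mathtt{enter}(u)&=\big[\,l_0:=\mathtt{load}(d_v)\,\big]_{(v,u)\in R}\,;\ \mathtt{store}(s_u,1)\\
\mathtt{leave}(v)&=\big[\,\mathtt{store}(o_{v,l},l)\,\big]_{l\in\mathsf{LVar}}\,;\ \mathtt{store}(d_v,1)\\
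T_u&=\mathtt{enter}(u);\ \mathtt{op}(u);\ \mathtt{leave}(u)\qquad(u\in\mathcal A)\\
T&=\mathtt{enter}(\mathsf{call});\ \big[\,l:=\sigma(l)\,\big]_{l\text{ writable}}\,;\ \{-\};\ \mathtt{leave}(\mathsf{ret}).
\end{aligned}$$

Here $\mathtt{op}(u)$ is the instruction that generates $u$, with any result placed in $l_0$. We use the name $u$ for the action it generates. An LL or successful SC that is unpaired in $S$ is implemented by a load or store, which no axiom distinguishes from it. For a failed SC, $\mathtt{op}(u)$ is empty and $u$ is inserted as in §4.3.

The context $C$ is the parallel composition of $T$, a thread $T_{ll};T_{sc}$ for each $(ll,sc)\in S$, and a thread $T_u$ for each remaining $u\in\mathcal A$. It has no branches, and writes each fresh variable exactly once.

*Running $B_1$.* Extend $X_1$ to an execution $Z_1$ of $C(B_1)$ by letting every load of $d_v$ read from the store to $d_v$. Let $\pi$ fix the actions of $X_1$, and send those of $\mathtt{enter}(u)$ and $\mathtt{leave}(u)$ to $u$. Define the lexicographic strict order

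$$p<q\iff \pi(p)\xrightarrow{\mathsf{hb}(X_1)}\pi(q)\ \ \text{ or }\ \ \big(\pi(p)=\pi(q)\text{ and }p\xrightarrow{\mathsf{sb}}q\big). \tag{2}$$

This order contains $\mathsf{sb}(Z_1)$, because $\mathsf{hb}(X_1)$ contains $\mathsf{sb}(X_1)$ and $S$. It contains $\mathsf{rf}(Z_1)$, because $\mathsf{hb}(X_1)$ contains $\mathsf{rf}(X_1)$ and $R$. Hence $\mathsf{hb}(Z_1)\subseteq{<}$.

On $X_1$, the order $<$ is just $\mathsf{hb}(X_1)$, so Lemma 3 gives the axioms on $V$. They also hold on each fresh variable, since it has a single write, from which all its reads read. Thus $Z_1$ is valid.

*Running $B_2$.* The hypothesis gives $Z_2\in[\![C(B_2)]\!]$ with $Z_1\preccurlyeq_{\mathsf{ex}}Z_2$. The stores to the variables $o_{v,l}$ agree in the two executions. So the values read by the instructions $\mathtt{op}(u)$, the results of their SCs, and the block's exit state are all as in $X_1$. The entry state is $\sigma$ by construction.

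Every load of $d_v$ in $Z_2$ returns $1$, and so reads from the store to $d_v$. For each $(v,u)\in R$ we therefore have

$$v\xrightarrow{\mathsf{sb}}\mathsf{store}(d_v)\xrightarrow{\mathsf{rf}}\mathsf{load}(d_v)\xrightarrow{\mathsf{sb}}u.$$

By Lemma 4, $X_2=Z_2{\restriction}R$ lies in $[\![B_2,\mathcal A,R,S]\!]$, and we have seen that $I(X_2)=I(X_1)$.

Finally, let $(u,v)\in G(X_2)$. In $Z_2$,

$$\mathsf{store}(s_u)\xrightarrow{\mathsf{sb}}u\xrightarrow{\mathsf{hb}}v\xrightarrow{\mathsf{sb}}\mathsf{store}(d_v).$$

Both stores are observable, so they are also related by $\mathsf{hb}(Z_1)$, and hence by $<$. Since $u\ne v$, definition (2) gives $(u,v)\in G(X_1)$. ∎

## 7 Transformations with Non-Atomics

### 7.1 Memory Model with Non-atomics

The extension in [3] makes some global variables *non-atomic*. These are accessed only by $\mathtt{load}_{\mathsf{NA}}$ and $\mathtt{store}_{\mathsf{NA}}$. They have no $\mathsf{mo}$, and their $\mathsf{rf}$ edges do not contribute to $\mathsf{hb}$. Validity imposes two further axioms on each such variable:

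- COHERNA: there are no writes $w_1,w_2$ with $w_1\xrightarrow{\mathsf{hb}}w_2\xrightarrow{\mathsf{hb}}r$ and $w_1\xrightarrow{\mathsf{rf}}r$.
- RFHBNA: $\mathsf{rf}\subseteq\mathsf{hb}$.

A *race* is a pair of distinct $\mathsf{hb}$-unordered accesses to one non-atomic variable, at least one of them a write. An execution is *safe* if it has no race, and a program is safe if all its valid executions are. We keep $[\![-]\!]$ for sets of valid executions, whether safe or not.

A racy program has undefined behaviour. Accordingly, $B_1\preccurlyeq^{\mathsf{NA}}_{\mathsf{bl}}B_2$ means that whenever $C(B_2)$ is safe, $C(B_1)$ is safe and $C(B_1)\preccurlyeq_{\mathsf{pr}}C(B_2)$.

### 7.2 The Original Denotation

A *prefix* of an execution is its projection to a set closed under $(\mathsf{hb}\cup\mathsf{rf})$-predecessors. In [3], $B_1\sqsubseteq^{\mathsf{NA}}_{\mathsf q}B_2$ holds if, for every reduced context and every $X_1\in[\![B_1,\mathcal A,R,S]\!]$, there is $X_2\in[\![B_2,\mathcal A,R,S]\!]$ such that either

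- both are safe and $\mathsf{hist}(X_1)\sqsubseteq_{\mathsf h}\mathsf{hist}(X_2)$; or
- they have prefixes $X_1',X_2'$ with $X_2'$ unsafe and $\mathsf{hist}(X_1')\sqsubseteq_{\mathsf h}\mathsf{hist}(X_2')$.

**Theorem 5 (Adequacy of $\sqsubseteq^{\mathsf{NA}}_{\mathsf q}$).** $B_1\sqsubseteq^{\mathsf{NA}}_{\mathsf q}B_2\implies B_1\preccurlyeq^{\mathsf{NA}}_{\mathsf{bl}}B_2$.

The proof is in §B. The converse, asserted as Theorem 6 of [3], fails on a standard roach-motel reordering.

**Proposition 6.** *The following blocks satisfy $B_1\preccurlyeq^{\mathsf{NA}}_{\mathsf{bl}}B_2$ but not $B_1\sqsubseteq^{\mathsf{NA}}_{\mathsf q}B_2$:*

$$B_1:\ \mathtt{store}_{\mathsf{NA}}(x,1);\ \mathtt{store}(y,1)\qquad\qquad B_2:\ \mathtt{store}(y,1);\ \mathtt{store}_{\mathsf{NA}}(x,1).$$

*Proof.* Let $\mathcal A=\{\mathsf{load}(y,1),\mathsf{load}_{\mathsf{NA}}(x,1)\}$, with one $R$ edge from the first load to the second. Under this reduced context $B_1$ has a valid execution, in which both loads read from the block. But $B_2$ has none. The second load would have to read from the block's store to $x$, whose only $\mathsf{hb}$-successor is $\mathsf{ret}$, and this violates RFHBNA.

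Now let $C(B_2)$ be safe and let $Z\in[\![C(B_1)]\!]$ reach the hole. Swap the two stores in $\mathsf{sb}$ to obtain an execution $Y$ of $C(B_2)$. In $Z$, the stores have the same $\mathsf{hb}$ relations to all other actions, because the first is non-atomic and the second is not a read. Reversing this one pair in $\mathsf{hb}(Z)$ therefore gives a strict order. It contains $\mathsf{sb}(Y)\cup\mathsf{rf}(Y)$, and agrees with $\mathsf{hb}(Z)$ on each variable and on the observable actions. By Lemma 3 and Lemma 8 (§A), $Y$ is safe and valid. Hence $Z$ is safe and $Z\preccurlyeq_{\mathsf{ex}}Y$. ∎

### 7.3 A Corrected Denotation

In the example, $B_2$ does race with the context, but only when the load of $x$ returns $0$. The race occurs before the context can act on this unexpected value. We correct the definition by allowing such deviations, and by not requiring the racy execution to be completed under the same reduced context.

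A *partial* block-local execution is defined as in §4.1, including validity, except that it contains only an initial segment, possibly empty, of the chain from $\mathsf{call}$ to $\mathsf{ret}$. Let $X'$ be such an execution under $(\mathcal A',R',S')$, and let $X_1\in[\![B_1,\mathcal A,R,S]\!]$. Matching actions by identifier, we say that $X'$ *follows* $X_1$ if:

- **(F1)** $I(X')$ is a subset of $I(X_1)$ closed under $R$-predecessors. The relations $R'$ and $S'$ are the restrictions of $R$ and $S$, with pairs whose SC fails omitted from $S'$.
- **(F2)** Interface actions are as in $X_1$, except that one with no $R'$-successor may have a different *outcome*: a read may return another value, an SC may fail, and $\mathsf{ret}$ may carry another state.
- **(F3)** If $(u,v)\in G(X')$ and $v$ has an $R'$-successor, then $(u,v)\in G(X_1)$.

Define $B_1\sqsubseteq_{\mathsf r}B_2$ to hold if, for every reduced context and every $X_1\in[\![B_1,\mathcal A,R,S]\!]$, either

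1. $X_1$ is safe and $\mathsf{hist}(X_1)\sqsubseteq_{\mathsf h}\mathsf{hist}(X_2)$ for some $X_2\in[\![B_2,\mathcal A,R,S]\!]$; or
2. some unsafe partial execution of $B_2$ follows $X_1$.

**Theorem 7 (Adequacy and full abstraction of $\sqsubseteq_{\mathsf r}$).** $B_1\sqsubseteq_{\mathsf r}B_2\iff B_1\preccurlyeq^{\mathsf{NA}}_{\mathsf{bl}}B_2$.

The two directions are proved in §B and §C.

## 8 Related Work

The model, the denotation and the statements of Theorems 1, 2 and 5 are due to Dodds, Batty and Gotsman [3], and theirs are the only earlier proofs we know of. We retain several of their ideas. Summarising paths at the interface comes from their decomposition and composition lemmas, which build on their work on library abstraction [1]. Realising $R$ by message passing is also theirs. For non-atomics we reuse their redirection of reads, their completion of partial executions, and their watchdog tests for forbidden edges. Our simplifications are to replace the context-local semantics and its axiom-by-axiom lemmas with the two inclusions (1), and to prove Theorem 2 without run-time tests, using the single order (2). The counterexample and the corrected relation of §7 are, to our knowledge, new.

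Proving completeness by building a context from a trace or history is a standard method. Brookes [2] uses it for shared variables, and Filipović et al. [5] for concurrent objects. Replacing RFHBNA by an acyclicity condition, as we do in §A, follows Vafeiadis et al. [9] and RC11 [7]. Roach-motel reorderings in C11 are also studied in [9].

Later denotational accounts concern different semantics. Kavanagh and Brookes [6] model C11-style memory with pomsets. Dvir, Kammar and Lahav [4] give an adequate trace semantics for release-acquire. Svyatlovskiy, Mermelstein and Lahav [8] study full abstraction under sequential consistency.

## 9 Conclusions

The main theorem of [3] rests on two features of its model: the axioms are per-variable and preserved when happens-before shrinks, and happens-before is observable. Together they give short proofs of both directions. Run-time tests enter our argument only with non-atomics, where a race makes observations unavailable. In that setting, the denotation must also admit races that occur before the context can detect a deviation.

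## A Races in Partial Executions

The appendices concern non-atomics only. Call an execution *almost valid* if $\mathsf{sb}\cup\mathsf{rf}$ is acyclic and all axioms other than RFHBNA hold. Lemma 3 covers COHERNA by the same proof. That proof also allows $Y$ to omit actions, provided each remaining read keeps its source. A *partial run* is an $\mathsf{sb}$-downward-closed part of a run.

**Lemma 8.** *If $P$ is safe, then every almost-valid execution over a partial run of $P$ is safe and valid.*

*Proof.* A safe almost-valid execution is valid: the ends of a non-atomic $\mathsf{rf}$ edge are $\mathsf{hb}$-ordered, and acyclicity fixes the direction.

Suppose there is a race. List the actions in an order extending $\mathsf{sb}\cup\mathsf{rf}$, and keep the shortest initial segment containing a race. Its last action $v$ takes part in that race. Without $v$, the segment is safe and hence valid.

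If $v$ is a read, change its source to an $\mathsf{hb}$-maximal element among the writes to its variable that happen before it, or to no source if there are none. Adjust its value to match. This leaves $\mathsf{hb}$ unchanged, and we still have a partial run because $v$ is $\mathsf{sb}$-maximal. Whether $v$ is a read or a write, the segment is now valid and has a race.

Run $P$ to completion, one action at a time, as follows. Non-atomic reads choose their source as above. Atomic reads take the $\mathsf{mo}$-last write, if there is one, and atomic writes go last in $\mathsf{mo}$. Fences do both, and SC instructions fail. Each new action is $\mathsf{hb}$-maximal, so these choices preserve validity and leave $\mathsf{hb}$ between earlier actions unchanged. The result is a valid execution of $P$ with a race, a contradiction. ∎

## B Proof of Theorems 5 and 7 (adequacy)

The relation $\sqsubseteq^{\mathsf{NA}}_{\mathsf q}$ is contained in $\sqsubseteq_{\mathsf r}$. Its first alternative implies case 1. In its second alternative, $X_2'$ is valid and closed under $R$-predecessors, with $I(X_2')\subseteq I(X_1)$ and $G(X_2')\subseteq G(X_1)$. So $X_2'$ follows $X_1$, which is case 2. It therefore suffices to prove $\sqsubseteq_{\mathsf r}$ adequate.

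Suppose $B_1\sqsubseteq_{\mathsf r}B_2$ and $C(B_2)$ is safe. Let $Z\in[\![C(B_1)]\!]$. If $Z$ does not reach the hole, it belongs to $[\![C(B_2)]\!]$ and is safe. Otherwise define $K,\mathcal A,R,S,X_1$ as in §5.

Apply the path argument (b) to $Z$ itself, with $X_1$ in place of $X_2$ and using only atomic $\mathsf{rf}$ edges. It shows that $\mathsf{hb}(X_1)$ equals $\mathsf{hb}(Z)$ on $X_1$. So $X_1$ also satisfies RFHBNA, and is valid.

From now on, count non-atomic $\mathsf{rf}$ edges among the inner and outer edges. By RFHBNA, they still lie in the happens-before of the execution they come from.

*Case 1.* Build $Y$ as in §5. The proof of (1) now gives the same bounds on $(\mathsf{sb}(Y)\cup\mathsf{rf}(Y))^+$. So $Y$ is almost valid, and by Lemma 8 it is safe and valid. As before, $Z\preccurlyeq_{\mathsf{ex}}Y$. A race of $Z$ on $V$ would be a race of $X_1$, and any other race of $Z$ would be a race of $Y$ by (1). Hence $Z$ is safe.

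*Case 2.* We show that this case cannot occur. Suppose an unsafe $X'$ follows $X_1$, and write $I'=I(X')$. Let $K'$ be the set of actions of $K$ from which a possibly empty outer path of $Z$ leads to $I'$.

A nonempty outer path between interface actions gives an $R$ edge. So $K'\cap I(X_1)=I'$ by (F1), and

$$\text{if an outer edge within }K'\text{ leaves }v\in I',\text{ then }v\text{ has an }R'\text{-successor.} \tag{3}$$

The set $K'$ contains the sources of its reads outside $V$. It is also $\mathsf{sb}$-downward closed in $K$, since $\mathsf{ret}\in I'$ implies $\mathsf{call}\in I'$. By (3) and (F2), every action whose outcome has changed is $\mathsf{sb}$-maximal in $K'$. Gluing $K'$ to $X'$ as in §5, with the outcomes of $X'$, therefore gives an execution $Y$ over a partial run of $C(B_2)$.

Statement (b) holds with $X'$ and $R'$ in place of $X_2$ and $R$. By (3) and (F3), the conclusion of (a) holds for every inner path that starts in $K'$ and is followed by an outer edge. Hence $(\mathsf{sb}(Y)\cup\mathsf{rf}(Y))^+$ is contained in $\mathsf{hb}(X')$ on $X'$, and in $\mathsf{hb}(Z)$ on $K'\setminus I'$. These two sets cover $Y$, and contain respectively the accesses on $V$ and outside $V$. So $Y$ is almost valid and retains the race of $X'$, contradicting Lemma 8. ∎

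## C Proof of Theorem 7 (full abstraction)

Suppose $B_1\preccurlyeq^{\mathsf{NA}}_{\mathsf{bl}}B_2$, and let $X_1\in[\![B_1,\mathcal A,R,S]\!]$. Build $C$ as in §6, with all fresh variables atomic, but with the following wrappers.

- $\mathtt{enter}(u)$ loads $d_v$ and checks that it is $1$, for each $(v,u)\in R$. It then stores $1$ to $s_u$.
- $\mathtt{leave}(v)$ first checks that the outcome of $v$ is as in $X_1$. Next it loads $s_u$ and checks that it is $0$, for each $u\in\mathcal A_c\setminus\{v\}$ with $(u,v)\notin G(X_1)$. It then stores $1$ to $d_v$.

A check on $l$ computes $l:=(l=a)$ and guards the whole remainder of the thread by $\mathtt{if}\,(l)$. A failed check thus ends the thread.

*Every execution follows $X_1$.* Let $Z\in[\![C(B_2)]\!]$. Form the restriction $X'$ of $Z$, using the interface actions that were executed and the part $R'$ of $R$ between them.

If $u$ was executed and $(v,u)\in R$, then $\mathtt{enter}(u)$ read from the store to $d_v$. So $v$ was executed, passed its checks, and happens before $u$. This proves (F1), (F2) and $\mathsf{hb}(X')\subseteq\mathsf{hb}(Z)$.

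Suppose $(u,v)\in G(X')$ and $v$ passed its checks. The store to $s_u$ happens before all of $\mathtt{leave}(v)$, so by RFVAL a load of $s_u$ there would have returned $1$. There is therefore no such load. Since $u\neq v$, we obtain

$$(u,v)\in G(X')\text{ and }v\text{ passed its checks}\implies(u,v)\in G(X_1). \tag{4}$$

This implies (F3).

It remains to show that $X'$ is valid. Only RFHBNA does not follow from Lemma 3. A wrapper that fails a check performs only loads and ends its thread, so no path between actions of $X'$ visits it. Discard such wrappers. The remaining loads of the variables $s_u$ have no source. Hence the order (2), built from $\mathsf{hb}(X')$, contains all remaining $\mathsf{sb}$ and atomic $\mathsf{rf}$ edges. So $\mathsf{hb}(Z)$ and $\mathsf{hb}(X')$ agree on $X'$, and $X'$ inherits RFHBNA.

*If $C(B_2)$ is unsafe,* choose $Z$ with a race. The fresh variables are atomic, so the race lies in $X'$. This gives case 2.

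*If $C(B_2)$ is safe,* then so is $C(B_1)$. Extend $X_1$ to $Z_1$ as in §6, giving the loads of the variables $s_u$ value $0$ and no source. All checks pass, and the order (2) contains $\mathsf{sb}(Z_1)\cup\mathsf{rf}(Z_1)$. The store to $s_u$ precedes a load in $\mathtt{leave}(v)$ in this order only if $u=v$ or $(u,v)\in G(X_1)$, so the new loads satisfy RFVAL. The other axioms, apart from RFHBNA, hold as in §6.

Thus $Z_1$ is almost valid, and by Lemma 8 it is safe and valid. Since $\mathsf{hb}(Z_1)\subseteq\mathsf{hb}(X_1)$ on $X_1$, the execution $X_1$ is safe too.

Refinement now gives $Z_2\in[\![C(B_2)]\!]$ in which every $d_v$ is stored, so that every check has passed. As shown above, its restriction $X_2$ is valid. It is complete, has the same interface as $X_1$, and satisfies $G(X_2)\subseteq G(X_1)$ by (4). This gives case 1. ∎
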